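# Optimal Membership Recovery in the Group Network Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in the group network Hawkes process of Fang, Xu, Xu, Zhu and Guan, in which $m$ nodes with latent group memberships are observed on $[0,T]$. When the number of groups $G$ may exceed its true value $G_0$, the known bounds decay no faster than $T^{-1/4}$ for the membership error and $T^{-1/12}$ for the parameter error, and they require $T\gg\log m$. We improve these rates to $T^{-1}$ and $T^{-1/2}$, up to explicit degree factors and spline errors, with no restriction on $m$. For networks of bounded degree and bounded influence, we then determine the exact exponential rate. For every fixed $G\ge G_0$, the unmodified maximum likelihood estimator misclassifies at most a fraction $\exp\{-TI+o(T)\}$ of the nodes, where $I$ is defined by two-point testing problems with known parameters. For all but a vanishing fraction of membership vectors, no estimator has a better exponent. Exact recovery therefore has a sharp threshold at $TI=\log m$, and over-specifying $G$ does not move it.

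## 1. INTRODUCTION

Event times collected on a network often come from many nodes and a short observation window. Each node then carries little information about its own dynamics, and it is natural to pool nodes that behave alike. The group network Hawkes process (GNHP) of Fang et al. (2024) does so by assigning each node to a latent group. Memberships and group parameters are estimated together by maximum likelihood.

The true number of groups $G_0$ is rarely known, so the main theorem of Fang et al. (2024, Theorem 2) treats any fitted number $G\ge G_0$. It bounds the fraction $\rho_{mT}$ of misclassified nodes and the average parameter error by
$$
O_p\big(e_{mT}^{1/2}+\tau_me_{mT}\big)\qquad\text{and}\qquad O_p\big(e_{mT}^{1/6}+\tau_m^{1/2}e_{mT}^{1/4}\big),\tag{1}
$$
respectively. Here $e_{mT}\gtrsim\{\log(mT)/T\}^{1/2}$, and $\tau_m^{-1}$ is an assumed curvature of the expected log-likelihood. Exact recovery is proved there for $G=G_0$, after a refinement step, and for $T\gg\log m$. This leaves open how accurate the maximum likelihood estimator (MLE) really is, and how much is lost by fitting too many groups.

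In this work we answer both questions.

* **Theorem 1** improves both bounds in (1) and allows arbitrary in-degrees. The curvature is derived from conditions on the triggering function.
* **Theorem 2**, the main result, shows that $\rho_{mT}\le\exp\{-TI+o(T)\}$ for every fixed $G\ge G_0$, on networks of bounded degree and influence.
* **Theorem 3** shows that the exponent $I$ cannot be improved, even when all parameters are known.

The main difficulty is over-specification. A superfluous group could hold very few nodes and lie midway between two true groups. Average error bounds would not detect it, yet it would spoil the exponent. The same can happen to an interaction coefficient used by very few edges. We rule out both possibilities by an exchange argument: a rarely used parameter would gain more likelihood by fitting the moderate fluctuations of correctly classified nodes.

Section 2 describes the model and related work, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

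## 2. GROUP NETWORK HAWKES PROCESS

### 2.1 Network Hawkes Process with Latent Groups

Let $(a_{ij})$ be a known adjacency matrix with zero diagonal, where $a_{ij}=1$ means that $i$ follows $j$. Put
$$
\mathcal N_i=\{j:a_{ij}=1\},\qquad A_i=\{i\}\cup\mathcal N_i,\qquad d_i=|\mathcal N_i|\ge1,\qquad w_{ij}=a_{ij}/d_i .
$$
The counting processes $N_1,\dots,N_m$ start from an empty history. Given memberships $g_i\in[G]$, node $i$ has intensity
$$
\lambda_i^\psi(t)=\mu_{g_i}(t)+\beta_{g_i}\int_{[0,t)}f(t-s;\eta_{g_i})\,dN_i(s)+\sum_jw_{ij}\phi_{g_ig_j}\int_{[0,t)}f(t-s;\gamma_{g_i})\,dN_j(s).\tag{2}
$$
Each $\mu_g$ is $\omega$-periodic, and each $f(\cdot;x)$ is a probability density on $[0,\infty)$. We write $\vartheta_g=(\mu_g,\beta_g,\eta_g,\gamma_g)$. The symbol $\psi$ collects all the $\vartheta_g$, $\phi_{gg'}$ and $g_i$.

True parameters carry the superscript $0$. The true membership vector is $z\in[G_0]^m$, and $P_z$ is the law of the data. The numbers $G\ge G_0\ge2$ are fixed.

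**Notations.** The maximum and average out-degrees are $d_{\max}$ and $\bar d$. We set $\|\mu\|_2^2=\omega^{-1}\int_0^\omega\mu^2$ and $\|\vartheta\|=\|\mu\|_2+|\beta|+|\eta|+|\gamma|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_1$ is the sum of all absolute entries.

### 2.2 Branching Structure

The transition matrix $\mathbf B$ has entries $\beta_{g_i}1\{i=j\}+w_{ij}\phi_{g_ig_j}$. By Hawkes and Oakes (1974), the data are the superposition of a Poisson process of independent families. Parents arrive at node $i$ at rate $\mu^0_{z_i}(t)$, and each event at $j$ has a Poisson number of children at $i$, with mean $\mathbf B^0_{ij}$. The largest expected family size is
$$
\kappa=\max_j\sum_i\big[(\mathbf I-\mathbf B^0)^{-1}\big]_{ij}.
$$
This is the largest *node-to-network influence* in the terminology of Fang et al. (2024).

### 2.3 Comparisons with Existing Literature

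One line of research concerns latent groups in panels and network autoregressions (Bonhomme and Manresa, 2015). Liu et al. (2020) and Zhu, Xu and Fan (2025) prove consistency with too many groups. Andreou, Baek and Pipiras (2027) give exponential bounds for the joint recovery of groups and edges in a Gaussian network autoregression. We know of no result in this line that identifies the optimal exponent for an over-specified fit, and of no earlier improvement of (1) for the GNHP.

A second line establishes sharp exponents and thresholds when the observations are independent given the labels. Examples are block models (Abbe, Bandeira and Hall, 2016; Zhang and Zhou, 2016) and mixtures (Dreveton et al., 2024). We borrow from it the comparison with an oracle who knows the other labels. In the GNHP, all nodes are dependent, and changing several adjacent labels may be harder to detect than changing one.

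For Hawkes processes, Zhao et al. (2025) cluster nodes from events observed on pairs of nodes. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study the time needed to recover unknown edges. Those are different problems from ours.

Among our tools, the Hellinger supermartingale is that of van de Geer (1995). The fixed-point bound for weighted family sizes follows Leblanc (2025). Lemma 2 plays the role of the Gram matrix bounds of Hansen, Reynaud-Bouret and Rivoirard (2015). Summing over connected sets of errors is the classical Peierls argument.

## 3. MODEL ESTIMATION

### 3.1 Maximum Likelihood Estimation

The MLE $\hat\psi$ is any global maximizer of
$$
\sum_{i=1}^m\Big\{\int_0^T\log\lambda_i^\psi\,dN_i-\int_0^T\lambda_i^\psi\,dt\Big\}\tag{3}
$$
over $g_i\in[G]$, $\mu_g\in\mathcal M$, $\beta_g,\phi_{gg'}\in[0,R]$ and $\eta_g,\gamma_g\in\Gamma$. Here $R\ge2$ and $\Gamma\subset[0,R]$ is a compact interval. The set $\mathcal M$ is a closed set of $\omega$-periodic functions with values in $[1/R,R]$, contained in a linear space of dimension $n$, for instance a spline space.

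As in Fang et al. (2024), the membership error is one minus the purity:
$$
\rho_{mT}=\min_{\chi:[G]\to[G_0]}\frac1m\sum_{i=1}^m1\{\chi(\hat g_i)\ne z_i\}.\tag{4}
$$

### 3.2 Membership Refinement

The following variant of their refinement step is used only in Theorem 1(c). Maximize the $i$th term of (3) alone, over $\vartheta$ and free coefficients $(\phi_j)_{j\in\mathcal N_i}\in[0,R]^{d_i}$, and call the result $\tilde\vartheta_i$. Assign node $i$ to the group $a$ that minimizes $\|\hat\vartheta_a-\tilde\vartheta_i\|$. Let $\rho^r_{mT}$ be the error (4) of this assignment.

## 4. THEORETICAL PROPERTIES

All limits are taken as $T\to\infty$. The network, $m$, $n$, $f$, $z$ and the true parameters may vary with $T$, while the constants in the assumptions stay fixed.

### 4.1 Technical Assumptions

**Assumption 1.** $\|\mathbf B^0\|_\infty\le c_B<1$.

**Assumption 2.** The true parameters satisfy $\beta_g^0,\phi_{gg'}^0\in[1/R,R/2]$, $\eta_g^0,\gamma_g^0\in\Gamma$ and $1/R\le\mu_g^0\le R$. For some $\nu>0$ there are $\mu_g^*\in\mathcal M$ with $\|\mu_g^*-\mu_g^0\|_\infty\le Rn^{-\nu}$. If all $\mu_g^0$ lie in $\mathcal M$, then $n^{-\nu}$ is read as $0$ throughout.

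**Assumption 3.** There is a fixed bounded, integrable, nonincreasing function $\bar f$ such that $f(t;x)\le\bar f(t)$ and $|f(t;x)-f(t;x')|\le|x-x'|\bar f(t)$ for $x,x'\in\Gamma$. Moreover, for some $c_f>0$ and all $a\in[0,R]$, $a'\in[1/R,R]$,
$$
\|af(\cdot;x)-a'f(\cdot;x')\|_{L^2(0,\omega)}\ge c_f(|a-a'|+|x-x'|).
$$

**Assumption 4.** $\|\vartheta_g^0-\vartheta_{g'}^0\|\ge c_0>0$ for $g\ne g'$.

**Assumption 5.** For all $g,g'\in[G_0]$, at least $c_\pi m$ nodes of group $g$ follow a node of group $g'$, where $c_\pi>0$.

**Assumption 6.** For a constant $D$, we have $d_{\max}\le D$, $\kappa\le D$ and $f(t;x)\le e^{D|x-x'|}f(t;x')$.

Assumptions 1, 4 and 5 correspond to Assumptions 1, 6 and 7 of Fang et al. (2024). The lower bounds on $\beta^0$ and $\phi^0$, together with Assumption 3, replace their Assumptions 4 and 5 on the expected log-likelihood.

Assumption 3 holds for their truncated exponential kernel when $\Gamma\subset(0,\infty)$, uniformly over truncation ranges $b\in[b_0,\infty]$ with $b_0>0$. Indeed, on any interval, the map $(a,x)\mapsto ae^{-xt}$ is injective and has an injective derivative where $a>0$, and compactness gives the bound. The last part of Assumption 6 holds for this kernel when $b$ is bounded.

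Assumption 6 is not used in Theorem 1. Its bound on $\kappa$ holds on **every undirected network of bounded degree**, for every $z$, provided $\beta_g^0+\phi_{gg'}^0\le c_B$ for all $g,g'$. To see this, let $\mathbf W=(w_{ij})$. Since $\phi^0_{gg'}\le c_B(1-\beta_g^0)$, we have entrywise
$$
(\mathbf I-\mathbf B^0)^{-1}\le(1-c_B)^{-1}\sum_{r\ge0}c_B^r\mathbf W^r .
$$
Also $\sum_id_i(\mathbf W^r)_{ij}=d_j$. Hence $\kappa\le d_{\max}/(1-c_B)^2$.

### 4.2 Convergence Rates When $G\ge G_0$

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $d_{\max}^3\log T=o(T)$. Put*
$$
r_{mT}=\frac1T+\frac{n\log T}{mT}+n^{-2\nu}.
$$

*(a) $\rho_{mT}=O_p(d_{\max}r_{mT})$.*

*(b) $m^{-1}\sum_i\|\hat\vartheta_{\hat g_i}-\vartheta_{z_i}^0\|+m^{-1}\|\hat{\mathbf B}-\mathbf B^0\|_1=O_p\{(\bar d\,r_{mT})^{1/2}\}$.*

*(c) If also Assumption 5 holds, $d_{\max}n\log T=o(T)$ and $d_{\max}n^{-\nu}\to0$, then $\rho^r_{mT}=O_p\{\exp(-cT/d_{\max}^2)\}$ for a constant $c>0$.*

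The proof is in Section B.

When $T^{1/(2\nu)}\le n\le m/\log T$, the rates in (a) and (b) are $d_{\max}/T$ and $(\bar d/T)^{1/2}$. The bounds (1) contain no term $n^{-2\nu}$ because the curvature assumption behind them takes the spline approximant to maximize the expected log-likelihood exactly.

The degree condition is weaker than the one required for (1), which entails $\tau_m^2(n+d_{\max})\log(mT)=o(T)$. Indeed, perturb the $d_i$ network coefficients of node $i$ by $\pm t$ with independent signs. The squared distance in the norm of Fang et al. (2024) is $t^2$. The expected log-likelihood per unit time drops by only $O(t^2/d_i)$ on average over the signs. Hence $\tau_m\gtrsim d_{\max}$.

### 4.3 The Exact Error Exponent When $G\ge G_0$

In the *interaction graph*, two nodes are adjacent if one follows the other or they have a common follower. A *flip* of $z$ is a vector $z'\in[G_0]^m$ whose support $S(z')=\{i:z_i'\ne z_i\}$ is nonempty and connected in this graph. Let
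$$
\alpha(z')=\int\min(dP_z,dP_{z'}).
$$
This is the smallest sum of error probabilities for testing $z$ against $z'$ when all group parameters are known. Define $I=I_{mT}(z)$ by
$$
e^{-TI}=\frac1m\sum_{i=1}^m\alpha_i,\qquad\alpha_i=\max\{\alpha(z'):z'\text{ is a flip with }i\in S(z')\}.\tag{5}
$$
Note that $I$ depends neither on $G$ nor on the spline space.

**Theorem 2.** *Suppose that Assumptions 1–6 hold, $n^{-\nu}\to0$ and $n\log T=o(T)$. Then $I$ stays between two positive constants. For every fixed $G\ge G_0$ and every $\varepsilon>0$, the MLE satisfies*
$$
P_z\big\{\rho_{mT}\le e^{-(I-\varepsilon)T}\big\}\to1 .
$$

The proof is in Section C.

This is the estimator to which (1) applies, without refinement or selection of $G$. No relation between $m$ and $T$ is needed.

### 4.4 Optimality and the Threshold for Exact Recovery

A lower bound cannot hold at every single $z$, since a constant estimator is correct at one of them. We therefore draw $z$ at random. With uniform probabilities, the next theorem is a statement about all but a vanishing fraction of membership vectors.

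**Theorem 3.** *Suppose that Assumptions 1–4 and 6 hold for every $z\in[G_0]^m$. Let $z_1,\dots,z_m$ be independent draws from a fixed distribution with full support on $[G_0]$. There is a constant $C$ with the following property. For every estimator with values in $[G]^m$, even one that uses the true group parameters, the error (4) satisfies*
$$
P\big\{\rho_{mT}<e^{-TI-C\sqrt T}\ \text{ and }\ me^{-TI-C\sqrt T}\ge1\big\}\to0 .
$$

**Corollary 1.** *In the setting of Theorem 3, let $m\to\infty$, $n^{-\nu}\to0$ and $n\log T=o(T)$. Fix $\varepsilon>0$. Outside an event of vanishing probability, the following statements hold.*

*(a) If $TI\ge(1+\varepsilon)\log m$, the MLE has $\rho_{mT}=0$.*

*(b) If $TI\le(1-\varepsilon)\log m$, any given estimator has $\rho_{mT}>0$, and the MLE has $\rho_{mT}=\exp\{-(1+o_p(1))TI\}$.*

The proofs are in Section D.

In case (a) with $G=G_0$, the fitted groups are the true groups. The MLE then coincides with the oracle estimator that knows all memberships.

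## 5. DISCUSSION

On networks of bounded degree and influence, maximum likelihood attains the best possible membership error exponent in the GNHP, and superfluous groups cost nothing at this scale. Three limitations remain. First, for growing degrees or very influential nodes, we prove Theorem 1 but not the exact exponent. Second, $I$ is characterized by the testing problems (5), and we have no closed form for it. Third, as in Fang et al. (2024), the theory concerns the global maximizer of (3), and it does not show that an EM algorithm finds that maximizer.

---

# SUPPLEMENTARY MATERIAL

## A. PRELIMINARY LEMMAS

Throughout, $T$ is large and $\mathbf B=\mathbf B^0$. The positive constants $c,C$ depend only on $G$, $\omega$, the constants in the assumptions and, in Section D, the label distribution. "With high probability" means with probability tending to one.

Write $\lambda_i$ for the true intensity, $\Lambda_i(t)=\int_0^t\lambda_i$ and $M_i=N_i-\Lambda_i$. The intensity of node $i$ depends only on its *node parameter* $(\vartheta,(\phi_j)_{j\in\mathcal N_i})$. A full parameter $\psi$ determines a node parameter for every node. So does a vector $z'\in[G_0]^m$ combined with the true group parameters. For any of these, put
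$$
L_i=\int_0^T\log\frac{\lambda_i^\psi}{\lambda_i}\,dN_i-\int_0^T(\lambda_i^\psi-\lambda_i)\,dt,\qquad H_i=\frac12\int_0^T\Big(\sqrt{\lambda_i^\psi}-\sqrt{\lambda_i}\Big)^2dt,
$$
$$
\delta_i=\|\vartheta-\vartheta_{z_i}^0\|+\sum_jw_{ij}|\phi_j-\phi_{z_iz_j}^0|,\qquad L=\sum_iL_i,\qquad H=\sum_iH_i .
$$
Let $\vartheta_g^*$ and $\psi^*$ be the truth with $\mu_g^0$ replaced by $\mu_g^*$. Define
$$
X_j(t)=\int_{[0,t)}\bar f(t-s)\,dN_j(s),\qquad Y_i=1+X_i+\sum_jw_{ij}X_j,\qquad V_i=T+\sum_{j\in A_i}N_j(T).
$$
Then $1/R\le\lambda_i^\psi\le RY_i$. Changing each coordinate of the node parameter by at most $\epsilon$, with $\mu$ measured in supremum norm, changes $\lambda_i^\psi$ by at most $C\epsilon Y_i$. Since $\bar f$ is nonincreasing and integrable,
$$
\sum_{l\ge0:\ s+l\omega\le T}X_j(s+l\omega)\le CN_j(T),\qquad0\le s<\omega.\tag{A.1}
$$

We use three standard facts.

**(F1)** (Brémaud, 1981.) For locally bounded predictable $p_i$,
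$$
E\exp\sum_i\Big\{\int p_i\,dN_i-\int(e^{p_i}-1)\lambda_i\,dt\Big\}\le1 .
$$
In particular, for a fixed parameter and any set $U$ of nodes,
$$
Ee^L\le1,\qquad E\exp\sum_{i\in U}(L_i/2+H_i)\le1.\tag{A.2}
$$
Also $e^{L(z')}=dP_{z'}/dP_z$. Every centered square-integrable martingale of the observed filtration is a sum of stochastic integrals against the $M_i$.

**(F2)** (Last and Penrose, 2017.) A Poisson process $\Pi$ with intensity measure $\Xi$ satisfies the following for nonnegative $p$ and square-integrable $F$:

* the exponential formula, $\log E\exp\sum_{K\in\Pi}p(K)=\int(e^p-1)\,d\Xi$;
* the Mecke equation, $E\sum_{K\in\Pi}p(K,\Pi)=\int Ep(K,\Pi+\delta_K)\,\Xi(dK)$;
* the Poincaré inequality, $\operatorname{Var}F\le\int E\{F(\Pi+\delta_K)-F(\Pi)\}^2\,\Xi(dK)$.

We apply these to the process of families restricted to $[0,T]$. We also write $K$ for the vector of event counts of a family, and $|K|$ for its size.

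**(F3)** If $Ee^{cW}\le e^{CT}$ and $P(\mathcal A)\ge e^{-CT}$, then $E(W\mid\mathcal A)\le2CT/c$, by Jensen's inequality.

For vectors, let $\|u\|_*=\|u\|_\infty$ under Assumption 6, and $\|u\|_*=\|u\|_1$ otherwise.

**Lemma 1.** *Suppose that Assumptions 1–3 hold.*

*(a) Let $h$ be the matrix of true triggering kernels, so that $\int h=\mathbf B$, and let $\Psi=\sum_{r\ge0}h^{*r}$. For a row vector $k$ of bounded integrable kernels, put $Z(t)=\sum_j\int_{[0,t)}k_j(t-s)\,dN_j(s)$ and $v=k*\Psi$. Then*
$$
Z(t)-EZ(t)=\sum_l\int_{[0,t)}v_l(t-s)\,dM_l(s),\qquad\operatorname{Var}Z(t)\asymp\sum_l\int_0^tv_l^2,
$$
*and $\sum_l\|v_l\|_{L^p}\le C\sum_j\|k_j\|_{L^p}$ for $1\le p\le\infty$. In particular, $EX_j(t)^2\le C$.*

*(b) There is $c_1>0$ such that, if $0\le u\le u'$ and $\|u'\|_*\le c_1$, then*
$$
\int\big(e^{\langle u',K\rangle}-e^{\langle u,K\rangle}\big)\,\Xi(dK)\le CT\|u'-u\|_1 .
$$
*In particular, $\log Ee^{\langle u',N(T)\rangle}\le CT\|u'\|_1$.*

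*(c) Suppose that adding one event at node $j$ changes a function $F$ of the data by at most $u_j$, where $\|u\|_*\le C$. Put $y=(\mathbf I-\mathbf B^\top)^{-1}u$. Then $F-EF=\sum_l\int p_l\,dM_l$ with $|p_l|\le y_l$. Moreover, $\log Ee^{c\langle y,\Lambda(T)\rangle}\le CT\|u\|_1$, and*
$$
P\{F\le EF-xT\|u\|_1\}\le\exp(-cx^2T\|u\|_1),\qquad0<x\le1 .
$$

*Proof.* (a) Iterating $dN=(\mu^0+h*dN)\,dt+dM$ gives the representation, and also $1/R\le E\lambda_l(t)\le R/(1-c_B)$. The $M_l$ are orthogonal, which gives the variance. Young's inequality and Assumption 1 give the norm bound.

(b) Choose $q>1$ with $qc_B<1$ and, under Assumption 6, $(q-1)D\le1/2$. Let $v=(\mathbf I-q\mathbf B^\top)^{-1}u'$. Then $\|v\|_1\le C\|u'\|_1$. Under Assumption 6, the identity
$$
v=(\mathbf I-\mathbf B^\top)^{-1}\{u'+(q-1)\mathbf B^\top v\}
$$
gives $\|v\|_\infty\le2D\|u'\|_\infty$. In either case $\|v\|_\infty\le\log q$ when $c_1$ is small.

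Let $x_i(u)=\log Ee^{\langle u,K\rangle}$ for a complete family rooted at $i$. Truncating by generation shows that $x(u)$ is the increasing limit of the iteration $x\mapsto u+\mathbf B^\top(e^x-1)$ started at $u$. By induction, $x(u)\le x(u')\le v$. Hence
$$
x(u')-x(u)\le u'-u+q\mathbf B^\top\{x(u')-x(u)\},
$$
so $\|x(u')-x(u)\|_1\le C\|u'-u\|_1$. The integrand in (b) is increasing in $K$. The integral is therefore at most $RT\sum_i\{e^{x_i(u')}-e^{x_i(u)}\}$, which proves (b).

(c) Use the martingale representation in (F1). The integrand $p_l(t)$ is the difference between the conditional means of $F$, given the history before $t$, with and without an event at node $l$ at time $t$. Such an event adds an independent family rooted at $l$. Thus $|p_l|\le E\langle u,K\rangle\le y_l$.

Next, $\Lambda(T)\le RT\mathbf 1+\mathbf BN(T)$ and $\mathbf B^\top y\le y$, so
$$
\langle y,\Lambda(T)\rangle\le RT\|y\|_1+\langle y,N(T)\rangle .
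$$
Since $\|y\|_*\le C$ and $\|y\|_1\le C\|u\|_1$, part (b) gives the exponential moment. For small $s>0$, (F1) with integrands $-2sp_l$ and the Cauchy–Schwarz inequality give
$$
Ee^{-s(F-EF)}\le\big\{Ee^{Cs^2\langle y,\Lambda(T)\rangle}\big\}^{1/2}\le\exp(Cs^2T\|u\|_1).
$$
Take $s=cx$. ∎

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $d_{\max}^3\log T=o(T)$. Fix a node $i$.*

*(a) With probability at least $1-\exp(-cT/d_i^2)$, we have $\max_{j\in A_i}N_j(T)\le CT$ and*
$$
T\delta_i^2\le Cd_i(H_i+1)
$$
*for all node parameters. Here $\mu$ may be any $\omega$-periodic function with values in $[1/R,R]$.*

*(b) For $x>0$, outside a further event of probability $e^{-x}$, all node parameters with $\mu\in\mathcal M$ satisfy*
$$
L_i\le-cT\delta_i^2/d_i+C(n+d_i)\log T+2x .
$$

*Proof.* By Lemma 1(b), the bound on the counts fails with probability at most $(d_i+1)e^{-T}$.

Write $\lambda_i^\psi-\lambda_i=\Delta\mu+Z$, where $Z=\sum_{j\in A_i}\Delta h_j*dN_j$, and put $\theta=\delta_i-\|\Delta\mu\|_2$. Define
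$$
u_i=R,\qquad u_j=w_{ij}(R+|\Delta\phi_j|/\theta)\quad(j\in\mathcal N_i),\qquad\bar Y=1+\sum_ju_jX_j,
$$
with $0/0=0$. Then $1\le\|u\|_1\le2R+1$ and $|\Delta h_j|\le\theta u_j\bar f$. Hence $|Z|\le\theta\bar Y$, and also $\bar Y\ge Y_i$.

We remove $\Delta\mu$ by differencing over one period. Put
$$
Z'(t)=Z(t)-Z(t-\omega),\qquad Y'(t)=\bar Y(t)+\bar Y(t-\omega),\qquad F=\int_\omega^T\frac{Z'(t)^2}{Y'(t)}\,dt .
$$
The variable $F$ does not involve $\mu$. By periodicity and the Cauchy–Schwarz inequality, for every $\mu$,
$$
F\le2\int_0^T\frac{(\Delta\mu+Z)^2}{\bar Y}\,dt\le16RH_i.\tag{A.3}
$$

*Step 1: the variance of $Z'(t)$.* The kernels $k_j$ of $Z'$ vanish for $j\notin A:=A_i$, and they equal $\Delta h_j$ on $(0,\omega)$. Let $v=k*\Psi$.

Split the paths in $\Psi$ at their visits to $A$. This gives $\Psi_{AA}=\sum_r\tilde h^{*r}$, where $\tilde h$ sums the paths with no interior vertex in $A$. The row sums of $\int\tilde h$ are return probabilities for the substochastic matrix $\mathbf B$, so they are at most one.

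We have $k_A=v_A-v_A*\tilde h$. Assumption 3 and Young's inequality now give
$$
c_f\theta\le\sum_{j\in A}\|k_j\|_{L^2(0,\omega)}\le2\sum_{j\in A}\|v_j\|_{L^2(0,\omega)} .
$$
By the Cauchy–Schwarz inequality and Lemma 1(a), $\sigma^2:=\operatorname{Var}Z'(t)\ge c\theta^2/d_i$ for $t\ge\omega$.

*Step 2: the mean of $F$.* Fix $t\ge\omega$. Let $\mathcal Z_s$ and $\mathcal Y_s$, for $s\le t$, be the martingales of Lemma 1(a) that end at the centered versions of $Z'(t)$ and $Y'(t)$. Denote their integrands by $v_l$ and $y_l$. Itô's formula gives
$$
E\mathcal Z_t^2\mathcal Y_t=\sum_l\int_0^tE\big\{\lambda_l(s)\,(v_l^2\mathcal Y_s+2v_ly_l\mathcal Z_s+v_l^2y_l)\big\}\,ds\le C\sigma^2 .
$$
Here we used $E\lambda_l^2+E\mathcal Y_s^2\le C$, $E\mathcal Z_s^2\le\sigma^2$ and $\sum_l(\|y_l\|_{L^2}+\|y_l\|_{L^\infty})\le C$. It follows that $E\{\mathcal Z_t^2Y'(t)\}\le C\sigma^2$. Therefore
$$
\sigma^4=\{EZ'(t)\mathcal Z_t\}^2\le C\sigma^2E\{Z'(t)^2/Y'(t)\},
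$$
and $EF\ge cT\theta^2/d_i$.

*Step 3: uniformity.* On the convex cone $|x|\le\theta y$, the partial derivatives of $x^2/y$ are bounded by $2\theta$ and $\theta^2$. So an added event at $j$ changes $F$ by at most $C\theta^2u_j$. By Lemma 1(c), $F\ge cT\theta^2/d_i$ except with probability $\exp(-cT/d_i^2)$.

Take a union bound over a $T^{-3}$-net for $(\beta,\eta,\gamma,(\phi_j))$. Its log-cardinality is $O(d_i\log T)=o(T/d_i^2)$. When the counts are at most $CT$, passing to the nearest net point changes $\lambda_i^\psi$ by $O(T^{-2})$ and $H_i^{1/2}$ by $o(1)$. With (A.3), this yields $T\theta^2\le Cd_i(H_i+1)$ for all node parameters.

On the same event, (A.1) gives $\sum_l\bar Y(s+l\omega)\le CT$. Hence $\sum_l1/\bar Y(s+l\omega)\ge cT$ for every $s\in[0,\omega)$. It follows that
$$
cT\|\Delta\mu\|_2^2\le\int_0^T\frac{(\Delta\mu)^2}{\bar Y}\,dt\le CH_i+2\theta^2\int_0^T\bar Y\,dt\le C(H_i+T\theta^2).
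$$
This proves (a).

For (b), let the net also cover $\mathcal M$ in supremum norm. Its log-cardinality is at most $C(n+d_i)\log T$. Apply (A.2) with $U=\{i\}$ and Markov's inequality at each net point, and then use (a). Passing to a net point changes $L_i$ by $O(1/T)$. ∎

## B. PROOF OF THEOREM 1

Take all $G^m$ membership vectors together with a $T^{-1}$-net for the group parameters. The log-cardinality of this set is at most $C(m+n\log T)$. By (A.2), with probability at least $1-e^{-x}$, each of its points $\psi'$ satisfies
$$
H(\psi')\le-L(\psi')/2+C(m+n\log T)+x .
$$
Let $\psi'$ be the point with the memberships of $\hat\psi$ and the nearest parameters. Then
$$
|L(\hat\psi)-L(\psi')|\le W,\qquad H(\hat\psi)\le2H(\psi')+W,\qquad W=\frac CT\sum_i\int_0^TY_i\,(dN_i+dt).
$$
Lemma 1(a) gives $EW\le Cm$.

Next, $L(\hat\psi)\ge L(\psi^*)$. We have
$$
-EL(\psi^*)\le\sum_iE\int_0^T\frac{(\lambda_i^{\psi^*}-\lambda_i)^2}{\lambda_i^{\psi^*}}\,dt\le CmTn^{-2\nu},
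$$
and $EL(\psi^*)_+\le Ee^{L(\psi^*)}\le1$. So the negative part of $L(\psi^*)$ is $O_p(1+mTn^{-2\nu})$. Altogether, $H(\hat\psi)=O_p(mTr_{mT})$.

The event of Lemma 2(a) fails for an expected fraction $o(1/T)$ of the nodes, and $\delta_i\le C$ always. Hence
$$
\frac1m\sum_i\frac{\delta_i(\hat\psi)^2}{d_i}=O_p(r_{mT}).
$$
The Cauchy–Schwarz inequality gives (b).

For (a), let $\chi(a)$ minimize $\|\hat\vartheta_a-\vartheta_g^0\|$ over $g$. If $\chi(\hat g_i)\ne z_i$, then $\delta_i(\hat\psi)\ge c_0/2$ by Assumption 4. This gives (a).

For (c), part (b) and Assumption 5 show that, with high probability, each $\vartheta_g^0$ lies within $c_0/8$ of some $\hat\vartheta_a$. Apply Lemma 2(b) with $x=c'T/d_{\max}$ for a small constant $c'$. On its event, the nodewise maximizer has $L_i\ge L_i(\psi^*)\ge-CTn^{-\nu}$. Therefore $\|\tilde\vartheta_i-\vartheta_{z_i}^0\|\le c_0/8$.

The fitted group $a$ nearest to $\tilde\vartheta_i$ then satisfies $\|\hat\vartheta_a-\vartheta^0_{z_i}\|\le3c_0/8$, so $\chi(a)=z_i$. The event fails for an expected fraction of nodes at most $2\exp(-cT/d_{\max}^2)$. ∎

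## C. PROOF OF THEOREM 2

Assumptions 1–4 and 6 are in force from now on. Each in-degree is at most $Rd_{\max}\kappa$, so the interaction graph has bounded degree. In particular, at most $C^k$ flips have a support of size $k$ that contains a given node.

For a set $S$ of nodes, put
$$
S^+=\{k:A_k\cap S\ne\emptyset\},\qquad S^{++}=\bigcup_{k\in S^+}A_k .
$$
Then $S\subset S^+\subset S^{++}$ and $|S^{++}|\le C|S|$. The labels in $S$ enter only the terms $L_k$ with $k\in S^+$. These terms depend only on the events in $S^{++}$.

By Assumptions 2 and 6, $\lambda_k^\psi\le C\lambda_k$ for every node parameter. If $\beta$ and all $\phi_j$ are at least $1/(2R)$, then also $\lambda_k^\psi\ge c\lambda_k$. Thus
$$
L_k\le CV_k\ \text{ always},\qquad|L_k|\le CV_k\ \text{ in the latter case}.\tag{C.1}
$$

### C.1 Three Lemmas

**Lemma 3.** *There are $c_*,C_*>0$ such that $\alpha(z')\le e^{-c_*T|S(z')|}$ for every flip, and $\alpha(z')\ge e^{-C_*T}$ for every flip of a single node. Hence $c_*\le I\le C_*$.*

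*Proof.* We have $\alpha(z')=E\min\{1,e^{L(z')}\}$. Jensen's inequality gives $\alpha(z')\ge\exp\{-E|L(z')|\}$, and the lower bound follows from (C.1).

For the upper bound, let $S=S(z')$ and $F=\sum_{i\in S}H_i(z')$. Lemma 2(a) and Assumption 4 give $EF\ge cT|S|$. The function $(\sqrt x-\sqrt y)^2$ is Lipschitz on the cone $c\le x/y\le C$. So Lemma 1(c) applies with $u_j=C\sum_{i\in S}(1\{i=j\}+w_{ij})$, and it gives
$$
P\{H(z')<c'T|S|\}\le e^{-cT|S|}.
$$
By (A.2), $E[e^{L(z')/2};H(z')\ge c'T|S|]\le e^{-c'T|S|}$. Add the two bounds. ∎

Call $(\vartheta_g^0,(\phi_j))$ a *center* if $g\in[G_0]$ and all $\phi_j\in[1/R,R]$. A node parameter $(\vartheta,(\phi_j'))$ with $\mu\in\mathcal M$ is *within $\epsilon$* of this center if $\|\vartheta-\vartheta_g^0\|\le\epsilon$ and $\max_j|\phi_j'-\phi_j|\le\epsilon$. Let $O_k(\epsilon)$ be the supremum, over all such pairs, of the absolute difference between their values of $L_k$.

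**Lemma 4.** *Let $n=o(T)$. For all $\tau,M>0$ there is $\epsilon>0$ such that, for large $T$ and every set $U$ of nodes,*
$$
P\Big\{\sum_{k\in U}O_k(\epsilon)>\tau T|U|\Big\}\le e^{-MT|U|}.
$$

*Proof.* Let $\epsilon\le1/(2R)$. The excitation terms of the two intensities have a ratio in $[e^{-C\epsilon},e^{C\epsilon}]$. So the log-intensities differ by at most $C\epsilon+R|\mu-\mu_g^0|$.

Let $\mathcal F$ be an $\epsilon$-net, in supremum norm, inside the set
$$
\{|\mu-\mu_g^0|:\ \mu\in\mathcal M,\ g\in[G_0],\ \|\mu-\mu_g^0\|_2\le\epsilon\}.
$$
For fixed $\epsilon$ we can take $\log|\mathcal F|=o(T)$. Then
$$
O_k(\epsilon)\le C\epsilon V_k+R\max_{p\in\mathcal F}\int p\,dN_k .
$$
Fix $s>0$. For $p\in\mathcal F$, (A.1) gives $\int(e^{2sRp}-1)\lambda_k\,dt\le C_s\epsilon V_k$. Sum over all choices $(p_k)_{k\in U}$ from $\mathcal F$, and apply (F1) and the Cauchy–Schwarz inequality. This gives
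$$
E\exp\Big\{s\sum_{k\in U}O_k(\epsilon)\Big\}\le|\mathcal F|^{|U|}\Big\{E\exp\Big(C_s\epsilon\sum_{k\in U}V_k\Big)\Big\}^{1/2}.
$$
By Lemma 1(b), the right side is at most $e^{T|U|}$ once $\epsilon$ is small in terms of $s$. Take $s=(M+1)/\tau$. ∎

**Lemma 5.** *Let $U_1,U_2,\dots$ be disjoint sets of at most $C$ nodes each. Let $\xi_l$ be an indicator determined by the events in $U_l$, with $E\xi_l\ge e^{-CT}$. Then $\operatorname{Var}\sum_l\xi_l\le C'T\sum_lE\xi_l$.*

*Proof.* Let $W_l$ be the total size of the families that meet $U_l$. Apply Lemma 1(b) with $u=c\mathbf 1$ and $u'=u+c\mathbf 1_{U_l}$. With the exponential formula, this gives $Ee^{cW_l}\le e^{CT}$. By (F3), $EW_l\le CT$ and $E\xi_lW_l\le CTE\xi_l$.

A family $K$ meets at most $|K|$ of the sets. The squared change of $\sum_l\xi_l$ on adding $K$ is therefore at most
$$
|K|\sum_l1\{K\text{ meets }U_l\}\{\xi_l(\Pi)+\xi_l(\Pi+\delta_K)\}.
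$$
The Poincaré inequality and the Mecke equation bound the variance by $\sum_l(E\xi_l\,EW_l+E\xi_lW_l)$. ∎

### C.2 Consistency of Every Fitted Parameter

Call a pair $(a,b)\in[G]^2$ a *cell*. An edge $(i,j)$ with $j\in\mathcal N_i$ *uses* this cell if its labels are $(a,b)$.

We first normalize $\hat\psi$ without changing its likelihood or memberships. If no node has label $a$, set $\hat\vartheta_a=\vartheta_1^*$. Define $\chi$ as in Section B. If no edge uses $(a,b)$, set $\hat\phi_{ab}=\phi^0_{\chi(a)\chi(b)}$.

The $G+G^2$ *parameter errors* are
$$
\|\hat\vartheta_a-\vartheta_{\chi(a)}^0\|\qquad\text{and}\qquad|\hat\phi_{ab}-\phi^0_{\chi(a)\chi(b)}|.
$$
Call node $i$ *wrong* if $\chi(\hat g_i)\ne z_i$. By Theorem 1(b) and Assumption 5, each true group $g$ has a label $a(g)$ with $\|\hat\vartheta_{a(g)}-\vartheta_g^0\|=o_p(1)$.

**Proposition 1.** *Under the conditions of Theorem 2, all $G+G^2$ parameter errors tend to zero in probability.*

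*Proof.* Fix $0<\epsilon<\min\{c_0/2,1/(2R)\}$. We will find $\epsilon'\in(0,\epsilon)$ such that the event
$$
\mathcal E=\{\text{some error exceeds }\epsilon,\text{ and no error lies in }(\epsilon',\epsilon]\}
$$
has vanishing probability. This suffices. Indeed, iterating $\epsilon\mapsto\epsilon'$ produces $G+G^2+1$ disjoint intervals, and at least one of them contains no error.

We choose constants $\zeta,\varrho,\upsilon,\zeta',\epsilon'$ in this order, with $\zeta'\le\zeta$. Each depends only on $\epsilon$ and its predecessors. Call node $k$ *regular* if
$$
L_k\le-cT\delta_k^2+\zeta T\ \text{ for all node parameters with }\mu\in\mathcal M,\qquad V_k\le CT,\qquad O_k(\epsilon')\le\zeta'T .
$$
Apply Lemma 2 with $x=\zeta T/3$, and Lemma 4. For small $\zeta$, and for $\epsilon'$ small in terms of $\zeta'$, a node is irregular with probability at most $e^{-\zeta T/4}$.

Let $W$ be the sum of $V_k$ over the irregular nodes. Since $EV_k^2\le CT^2$, we have $EW\le CmTe^{-\zeta T/8}$. So with high probability,
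$$
W\le me^{-\zeta T/9}\qquad\text{and}\qquad\max_g\|\hat\vartheta_{a(g)}-\vartheta_g^0\|\le\epsilon'.\tag{C.2}
$$
We work on the intersection of (C.2) and $\mathcal E$. Call a label or a cell *far* if its error exceeds $\epsilon$.

*Step 1: far parameters are rarely used.* Construct $\tilde\psi$ from $\hat\psi$ by three changes.

* Replace each far $\hat\vartheta_a$ by $\vartheta^*_{\chi(a)}$.
* Replace each far $\hat\phi_{ab}$ by $\phi^0_{\chi(a)\chi(b)}$.
* Give each wrong node $i$ the label $a(z_i)$.

Every node parameter of $\tilde\psi$ is within $\epsilon'$ of the true one, so $|L_k(\tilde\psi)|\le O_k(\epsilon')$.

Let $\mathcal D=\{i:\delta_i(\hat\psi)\ge\epsilon/D\}$. This set contains every wrong node and every node with a far label. It also contains $i$ whenever an edge $(i,j)$ uses a far cell and neither end is wrong. Hence only nodes in $\mathcal D^+$ have their intensity changed.

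Use regularity for the regular nodes and (C.1) for the others. Since $|\mathcal D^+|\le C|\mathcal D|$, taking $\zeta$ to be a small multiple of $\epsilon^2$ gives
$$
0\ge L(\tilde\psi)-L(\hat\psi)\ge c\epsilon^2T|\mathcal D|-2\zeta T|\mathcal D^+|-CW\ge\tfrac c2\epsilon^2T|\mathcal D|-CW .
$$
For large $T$, it follows that
$$
|\mathcal D^+|\le me^{-\zeta T/9},\qquad L(\tilde\psi)\ge L(\hat\psi)-Cme^{-\zeta T/9}.\tag{C.3}
$$

By the normalization, far labels and far cells are in use. So $\mathcal D\ne\emptyset$ on $\mathcal E$. This contradicts (C.3) if $m<e^{\zeta T/9}$. We may therefore assume that $m\ge e^{\zeta T/9}$.

Let $(a,b)$ be a far cell, or let $a=b$ be a far label. Every edge $(k,l)$ that uses $(a,b)$ under $\tilde\psi$ has $k\in\mathcal D^+$. Thus $\phi_{ab}$ can be changed at little cost.

*Step 2: many edges favor a larger coefficient.* For $l\in\mathcal N_k$, define
$$
x_{kl}(t)=w_{kl}\int_{[0,t)}f(t-s;\gamma^0_{z_k})\,dN_l(s),\qquad Z_{kl}=\int_0^T\frac{x_{kl}}{\lambda_k}\,(dN_k-\lambda_k\,dt).
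$$
Note that $\sum_lx_{kl}\le R\lambda_k$. Choose $\varrho$ so that $2R\varrho^2=\zeta/20$. Call an edge $(i,j)$ *favorable* if
$$
Z_{ij}\ge c_2\varrho T\qquad\text{and}\qquad Z_{kl}\ge-T^{2/3}\ \text{ for all }k\in\{i,j\}^+,\ l\in\mathcal N_k,
$$
where $c_2$ is a small constant.

Let $Q$ be the law obtained by raising the background intensity of node $i$ by $\varrho$. Lemma 1(a) also holds under $Q$. Under $Q$, each $Z_{kl}$ is a martingale term of variance $O(T)$ plus the nonnegative drift $1\{k=i\}\varrho\int x_{il}/\lambda_i\,dt$. Moreover,
$$
\int_0^T\frac{x_{ij}}{\lambda_i}\,dt\ge\frac{\big(\int_0^Tx_{ij}\,dt\big)^2}{R\int_0^T\lambda_i^2\,dt}.
$$
Assumption 3 with $a=0$ gives $\int_0^\omega f\ge c$, so $\int x_{ij}\,dt\ge cN_j(T-\omega)$. This count dominates a Poisson variable of mean $(T-\omega)/R$. The denominator has $Q$-mean $O(T)$. Hence the edge is favorable with $Q$-probability at least $1/2$, if $c_2$ is small.

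We have $\mathrm{KL}(Q\,\|\,P)\le R\varrho^2T$. For any event $\mathcal A$,
$$
\mathrm{KL}(Q\,\|\,P)\ge Q(\mathcal A)\log\{1/P(\mathcal A)\}-\log2 .
$$
So each edge is favorable with $P$-probability at least $e^{-\zeta T/20}/4$.

By Assumption 5 and bounded degree, for each $(g,g')$ we can fix a nonrandom list of at least $cm$ edges with true labels $(g,g')$ and disjoint sets $\{i,j\}^{++}$. Apply Lemma 5 and Chebyshev's inequality, recalling that $m\ge e^{\zeta T/9}$. With high probability, every list contains at least $cme^{-\zeta T/20}$ favorable edges.

*Step 3: the exchange.* Take the favorable edges in the list for $(\chi(a),\chi(b))$. Discard those for which $\{i,j\}^+$ contains an irregular node. At most $W/T$ edges are discarded, so at least $cme^{-\zeta T/20}$ remain.

Construct $\bar\psi$ from $\tilde\psi$ by raising $\phi_{ab}$ by $\upsilon$ and giving the labels $(a,b)$ to the ends of each remaining edge. For small $\upsilon$ and $\epsilon'$, this point lies in the parameter space.

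Fix a remaining edge $(i,j)$ and a node $k\in\{i,j\}^+$. Let $J_k$ be the set of $l\in\mathcal N_k$ such that $(k,l)$ now uses $(a,b)$. Then $j\in J_i$. The node parameter of $k$ is within $\epsilon'$ of the center obtained from the truth by adding $\upsilon$ to the coefficients in $J_k$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$
L_k(\bar\psi)-L_k(\tilde\psi)\ge\upsilon\sum_{l\in J_k}Z_{kl}-\tfrac12R^2\upsilon^2N_k(T)-2\zeta'T .
$$
The sum over $k\in\{i,j\}^+$ is at least
$$
\upsilon(c_2\varrho T-CT^{2/3})-C\upsilon^2T-C\zeta'T\ge c_2\upsilon\varrho T/2,
$$
once $\upsilon$ is small in terms of $\varrho$, and $\zeta'$ is small in terms of $\upsilon\varrho$.

Every other node whose intensity changes belongs to $\mathcal D^+$, by Step 1. By (C.1), these nodes lose at most $C(T|\mathcal D^+|+W)$ in total. Combining this with (C.2) and (C.3),
$$
L(\bar\psi)-L(\hat\psi)\ge c\upsilon\varrho\,Tme^{-\zeta T/20}-CTme^{-\zeta T/9}>0 .
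$$
This contradicts the maximality of $\hat\psi$. Hence $P(\mathcal E)\to0$. ∎

### C.3 Completion of the Proof

Put $k_0=\lceil4C_*/c_*\rceil$, and fix $0<\tau\le c_*/2$ with $\tau k_0<\varepsilon$. By Lemma 4, we can choose $\epsilon>0$ so that, for every set $S$,
$$
P\Big\{2\sum_{k\in S^+}O_k(\epsilon)>\tau T|S|\Big\}\le e^{-2C_*T|S|}.\tag{C.4}
$$
By Proposition 1, all parameter errors are at most $\epsilon$ with high probability. We work on this event, together with $\chi(a(g))=g$ for all $g$.

Let $S$ be a connected component of the set of wrong nodes in the interaction graph. Let $z^S$ be the flip that equals $\chi(\hat g_i)$ on $S$ and $z_i$ elsewhere. Each $A_k$ is a clique. So for $k\in S^+$, all wrong nodes of $A_k$ lie in $S$, and therefore
$$
L_k(\hat\psi)\le L_k(z^S)+O_k(\epsilon).
$$
Now give each $i\in S$ the label $a(z_i)$. This changes only the terms with $k\in S^+$, and it makes each of them at least $-O_k(\epsilon)$. It cannot increase the likelihood. Hence $L(z^S)\ge-2\sum_{k\in S^+}O_k(\epsilon)$.

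It follows that $m\rho_{mT}\le\mathcal X$, where
$$
\mathcal X=\sum_{\text{flips }z'}|S(z')|\,1\Big\{L(z')\ge-2\sum_{k\in S(z')^+}O_k(\epsilon)\Big\}.
$$
For $x\ge0$, the formula $\alpha(z')=E\min\{1,e^{L(z')}\}$ gives $P\{L(z')\ge-x\}\le e^x\alpha(z')$. With (C.4),
$$
E\mathcal X\le\sum_i\ \sum_{z':\,i\in S(z')}\big\{e^{\tau T|S(z')|}\alpha(z')+e^{-2C_*T|S(z')|}\big\}.
$$
For supports of size at most $k_0$, the first term contributes at most $Ce^{\tau k_0T}\sum_i\alpha_i$. By Lemma 3, everything else contributes at most
$$
m\sum_{k>k_0}C^ke^{-c_*Tk/2}+m\sum_{k\ge1}C^ke^{-2C_*Tk}\le Cme^{-2C_*T}\le me^{-TI}.
$$
Thus $E\mathcal X\le Cme^{-(I-\tau k_0)T}$. Markov's inequality completes the proof. ∎

## D. PROOFS OF THEOREM 3 AND COROLLARY 1

The quantity $\alpha(z')$ adds the errors under two different laws. The next lemma shows that near-ties already occur with comparable probability under $P_z$.

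**Lemma 6.** *Under the conditions of Theorem 3, there is a constant $C_3$ such that every flip with $|S(z')|\le k_0$ and $\alpha(z')\ge e^{-C_*T}$ satisfies*
$$
P_z\{L(z')\ge-C_3\sqrt T\}\ge e^{-C_3\sqrt T}\alpha(z')/4 .
$$

*Proof.* Write $L=L(z')$, $S=S(z')$ and $P'=P_{z'}$, and use primes for quantities under $P'$. We have $\alpha(z')=P_z(L\ge0)+P'(L<0)$. So we may assume that $P'(L<0)\ge\alpha(z')/2$.

Decompose
$$
L=\sum_{k\in S^+}\int\log\frac{\lambda_k'}{\lambda_k}\,dM_k'+F,\qquad F=\sum_{k\in S^+}\int\Big(\lambda_k'\log\frac{\lambda_k'}{\lambda_k}-\lambda_k'+\lambda_k\Big)dt\ge0 .
$$
The ratios $\lambda_k'/\lambda_k$ are bounded above and below. So Lemma 1(c) applies to $F$ under $P'$, with $u=C\mathbf 1_{S^{++}}$. Consequently, the martingale $\mathcal L_t=E'(L\mid\text{history up to }t)$ has the following properties.

* Its initial value is $E'F\ge0$.
* Its jumps are bounded by $C$.
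* Its predictable variation satisfies $E'e^{c\langle\mathcal L\rangle_T}\le e^{CT}$.

Let $T_0=\inf\{t:\mathcal L_t<0\}$ and $\mathcal A=\{T_0\le T\}$. Then $P'(\mathcal A)\ge\alpha(z')/2$, and $|\mathcal L_{T_0}|\le C$ on $\mathcal A$. By optional stopping and (F3),
$$
E'\{(L-\mathcal L_{T_0})^2\mid\mathcal A\}\le E'(\langle\mathcal L\rangle_T\mid\mathcal A)\le CT .
$$
Hence $P'(|L|\le C_3\sqrt T)\ge\alpha(z')/4$ for a large constant $C_3$. The claim follows from $dP_z=e^{-L}dP'$. ∎

*Proof of Theorem 3.* Consider all connected sets $S$ with $1\le|S|\le k_0$. By bounded degree, they can be split into at most $C$ nonrandom classes, such that the sets $S^{++}$ are disjoint within each class.

Let $\xi_S$ indicate that some $z'\ne z$, equal to $z$ outside $S$, satisfies
$$
\log(dP_{z'}/dP_z)\ge-C_3\sqrt T .
$$

*Step 1: near-ties are numerous.* Fix $z$ with $me^{-TI}\ge e^{C_4\sqrt T}$, where $C_4$ is a large constant. By Lemma 3, the flip attaining $\alpha_i$ has a support of size at most $k_0$, and $\alpha_i\ge e^{-C_*T}$. Each set is such a support for at most $k_0$ nodes. Lemma 6 therefore gives
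$$
\sum_SE_z\xi_S\ge ce^{-C_3\sqrt T}me^{-TI}.
$$
Applied to flips of a single node, Lemma 6 also gives $E_z\xi_S\ge e^{-CT}$ for every $S$.

Apply Lemma 5 to the class $\mathcal C$ with the largest total mean. With high $P_z$-probability, uniformly over such $z$,
$$
\sum_{S\in\mathcal C}\xi_S\ge ce^{-C_3\sqrt T}me^{-TI}.\tag{D.1}
$$

*Step 2: near-ties force errors.* Now let $z$ be random, and fix any class $\mathcal C$. Let $\mathcal G$ be generated by the data and the labels outside $\bigcup_{S\in\mathcal C}S$. Each likelihood term involves at most one set of the class. So the blocks $z_S$, $S\in\mathcal C$, are independent given $\mathcal G$.

Let $q_S$ be one minus the largest conditional probability of a value of $z_S$, and put $q=\sum_{S\in\mathcal C}q_S$. The indicator $\xi_S$ is a function of $z_S$ and $\mathcal G$. If it equals one at the most probable value of $z_S$, then another value has at least $ce^{-C_3\sqrt T}$ times that probability. In all cases, therefore,
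$$
E(\xi_S\mid\mathcal G)\le Ce^{C_3\sqrt T}q_S .
$$
By Markov's inequality, with probability at least $1-1/T$,
$$
\sum_{S\in\mathcal C}\xi_S\le CTe^{C_3\sqrt T}q.\tag{D.2}
$$

Fix a map $\chi:[G]\to[G_0]$. The vector $\chi(\hat g)$ is $\mathcal G$-measurable. Given $\mathcal G$, it errs on the blocks independently, with probability at least $q_S$ on block $S$. By Chebyshev's inequality, the probability that $q\ge T$ while it errs on fewer than $q/2$ blocks is at most $4/T$.

Take a union bound over the finitely many classes and maps $\chi$. For the class in (D.1), inequality (D.2) gives
$$
q\ge cT^{-1}e^{-2C_3\sqrt T}me^{-TI}.
$$
Choose $C_4=2C_3+1$. Then $q\ge T$ and $m\rho_{mT}\ge q/2\ge me^{-TI-C_4\sqrt T}$, outside an event of vanishing probability. ∎

*Proof of Corollary 1.* The network contains at least $cm$ vertex-disjoint edges. So Assumption 5 holds with high probability, by the law of large numbers. Theorem 2 holds along arbitrary sequences, hence uniformly over the vectors $z$ that satisfy its assumptions.

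Recall that $I\ge c_*$. In case (a), Theorem 2 with a sufficiently small slack gives $m\rho_{mT}<1$. In case (b), $\log m-TI\ge\varepsilon c_*T$, so the lower bound of Theorem 3 applies. Combining it with Theorem 2 gives the stated rate. ∎
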